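# STABILITY OF SYMMETRIZED PRODUCTS OF ARBITRARILY MANY DISTINCT FACTORS UNDER A SPECTRAL GAP

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Let $F_1,\dots,F_N$, $N\ge2$, be probability measures on an arbitrary measurable space, with repetitions allowed but not required. Let $\mu_i$ be the symmetrization of $\times_{k\ne i}F_k$. The largest effect of exchanging one factor for another is, in total variation, $S=\vee_{i,j}\|\mu_i-\mu_j\|$.

With $\lambda=\sum F_k$ and $w_k=dF_k/d\lambda$, define matrices $A_{kl}=F_k(w_l)$ and $D_{kl}=F_k(w_l^2)$. Let $\gamma$ be the spectral gap of the stochastic matrix $A$, assumed positive, and put

$$\alpha=\vee_kA_{kk},\qquad \ell=\vee_k\sum_{t\ge0}(D^t1)(k).$$

We prove that, for absolute constants $C$ and $c$,

$$\text{(T 1)}\qquad (\alpha-2/N)/10\;\le\; S\;\le\;(C\gamma^{-c}\alpha\ell)^{1/2}.$$

If all $\|F_k-F_l\|\le d<1$, this gives $S^2\le C(1-d)^{-c}\alpha$. If each factor is at most the sum of the others, as when each occurs twice, it gives $S^2\le C\gamma^{-c}\alpha$. Neither bound involves $N$, the number of distinct factors or the sample space.

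With no condition except that $\gamma$ is bounded below, $S\to0$ whenever $\alpha=o(\log\log N/\log N)$. An example shows that this threshold is exact. Finally, a class of probability measures is uniformly stable if and only if it is uniformly mutually absolutely continuous.

**1. Introduction.** Section 2 collects properties of $A$ and $D$ and proves the lower bound in (T 1). Section 3 bounds certain sums over self-avoiding sequences. Section 4 proves the upper bound, which is the principal result. Section 5 draws the consequences listed above (Theorems 2 and 3) and constructs the example (Theorem 4).

Hannan and Huang (1972a) showed that symmetrization nearly erases the exchange of one factor for another. They require the two to be non-orthogonal, or joined by a chain of non-orthogonal factors, and they require every factor involved to be repeated many times. They applied this to compare the simple and equivariant envelopes of a compound decision problem (1972b). Their bounds do not tend to zero when the factors are distinct, and they deteriorate with the length of the chain. We ask what takes the place of repetition.

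The first answer is $\alpha$. The number $A_{kk}$ is the mean posterior probability, under the uniform prior, that an observation from $F_k$ is attributed to $F_k$. It is at most the reciprocal of the multiplicity of $F_k$, but it can be small with no repetition at all. Suppose that $\gamma$ is bounded below and $\ell$ is bounded above, as $N\to\infty$. Then (T 1) says that $\alpha\to0$ is necessary and sufficient for stability.

The second answer is that distinct factors admit an obstruction which repetition excludes. A rare coincidence may reveal the source of one observation, that may reveal the source of the next, and so on back to the exchanged factor. The quantity $\ell$ controls the length of such deductions. In the example of Theorem 4, every linear statistic has a negligible standardized shift and yet $S\to1$. Taking each factor twice makes $S\to0$.

The closest later result known to us is Theorem 1.6 of Han and Niles-Weed (2024), whose analysis also rests on $A$. For a class with $\chi^2$-diameter $\chi<\infty$, $\chi^2$-capacity $\mathsf C$ and least Hellinger affinity $\theta$, it gives

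$$S^2\le3\chi(e/\theta^2)^{3\mathsf C}/(N-1).$$

The capacity acts as an effective dimension. Under the same hypotheses, Theorem 2 gives $S^2\le C\theta^{-c}(1+\chi)/N$, with no exponential in the dimension. It also applies when $\chi=\infty$, and when almost all pairs of factors are orthogonal.

Han and Niles-Weed proceed by comparison with an i.i.d. sample. Liang and Han (2025) show that this comparison can itself cost an amount exponential in the dimension, and we do not use it. Mashayekhi (1993) treated norm-compact classes of mutually absolutely continuous measures. In work on privacy by shuffling, the bounds of Balle et al. (2019), Feldman, McMillan and Talwar (2021) and Takagi and Liew (2026) use bounded likelihood ratios or a common minorant of the factors. Shvets (2026) finds exact asymptotics for two factors on a fixed finite alphabet. None of these structures is assumed here.

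Our main argument shifts labels along a random path. Peres and Sly (2014) did this for perturbed lattices, using the oriented paths of Benjamini, Pemantle and Peres (1998). A general family supplies no orientation, so we use a loop-erased walk (Lawler (1980)). In place of a second moment we condition on one path, in the manner of Lyons, Pemantle and Peres (1995).

We have not optimized $C$ or $c$. The upper bound is uninformative when $\gamma$ is below a fixed power of $\alpha$, and we do not characterize stability in that range.

**2. Properties of the overlap matrix.** We write $F(g)=\int g\,dF$, and $[\cdot]$ for an indicator. For a signed measure $\tau$ on a product space, $\tau^*$ is its average over permutations of the coordinates, $|\tau|$ is the total mass of its variation, and $\|\tau\|=\sup_E|\tau(E)|$. For probability measures, $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that

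$$\tfrac12H^2(P,Q)\le\|P-Q\|\le H(P,Q).$$

Symmetrization increases none of these quantities. The absolute constants $C,c$ may change from line to line, and $x\lesssim y$ means $x\le C\gamma^{-c}y$.

Choose versions $w_k\ge0$ with $\sum w_k=1$ everywhere. Since $A_{kl}=\lambda(w_kw_l)$, the matrix $A$ is symmetric, stochastic and nonnegative definite. Its second largest eigenvalue is $1-\gamma$. Let $J$ have all entries $1/N$. Then $A-J$ is nonnegative definite with norm $1-\gamma$, and $A^t-J=(A-J)^t$ for $t\ge1$. The entries of a nonnegative definite matrix are bounded in modulus by its largest diagonal entry. Hence $\alpha\ge1/N$, $A_{kl}\le\alpha$, and

$$|A^t(k,l)-1/N|\le\alpha(1-\gamma)^{t-1}\qquad(t\ge1).\tag1$$

In particular, with $v=\lceil2\gamma^{-1}\log N\rceil$,

$$|A^t(k,l)-1/N|\le N^{-2}\qquad(t>v).\tag2$$

Let $\theta=\wedge_{k,l}\lambda(\sqrt{w_kw_l})$. Then $\theta\ge1-d$, where $d=\vee\|F_k-F_l\|$.

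LEMMA 1. *We have $\gamma\ge\theta^2$. If $\alpha\le\frac12$, then*

$$\ell\le4/\theta^2\qquad\text{and}\qquad\ell\le4\log N/\log(1/\alpha).$$

*If $F_k\le\sum_{l\ne k}F_l$ for every $k$, then $\ell\le2$.*

PROOF. The Schwarz inequality gives $A_{kl}\ge\theta^2/N$. Thus $A-\theta^2J$ is symmetric and nonnegative with row sums $1-\theta^2$, and $\gamma\ge\theta^2$.

We have $D\le A$ entrywise, and the $l$th column sum of $D$ is $A_{ll}\le\alpha$. The vector $\beta=D1$ is therefore at most $1$ and has average at most $\alpha$. Consequently

$$D^21\le1-A(1-\beta)\le1-\theta^2/2,$$

which gives $\ell\le4/\theta^2$.

The column sums also give $D^t1\le1\wedge N\alpha^t$. With $y=\log N/\log(1/\alpha)\ge1$, summation yields $\ell\le\lceil y\rceil+2\le4y$.

Under the last hypothesis all $w_k\le\frac12$ a.e., so $D1\le\frac12$. ∎

LEMMA 2. *There are $i,j$ with $H^2(\mu_i,\mu_j)\ge(\alpha-2/N)/5$.*

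PROOF. Take $i$ with $A_{ii}=\alpha$, and $j\ne i$ with $A_{ij}\le1/N$. Let $U$ be the sum of $w_i$ over the coordinates. Its means under $\mu_i$ and $\mu_j$ differ by $\Delta=\alpha-A_{ij}\in[\alpha-1/N,\alpha]$. Both variances are at most $\lambda(w_i^2)=\alpha$. Center $U$ midway between the means and apply the Schwarz inequality to obtain

$$\Delta^2\le(4\alpha+\Delta^2)H^2(\mu_i,\mu_j)\le5\alpha H^2(\mu_i,\mu_j).\qquad∎$$

**3. Sums over self-avoiding sequences.** This section does not involve the $F_k$. Fix $0<\kappa\le1$; here $\lesssim$ hides a factor $C\kappa^{-c}$. For indices in $\{0,\dots,h\}$, suppose given $p_s=1-q_s\in[0,1]$ and, for $s\ne t$, numbers $e(s,t)\ge0$. Define

$$Z=\sum q_{s_m}\prod_{a=0}^{m-1}\big\{p_{s_a}[s_{a+1}=s_a+1]+e(s_a,s_{a+1})\big\},\tag3$$

where the sum is over all $m\ge0$ and all sequences of distinct indices $0=s_0,s_1,\dots,s_m$. Put

$$\hat e(s,t)=e^{\kappa|t-s|}e(s,t),\qquad\rho_s=\sum_t\hat e(s,t),$$

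$$R_a=\sum_{s<a}\log(1+\rho_s),\qquad Q_a=\sum_{s<a}q_s,\qquad Y=\sum_{a=0}^h\rho_a\exp(2R_a-\kappa Q_a/2).$$

LEMMA 3. $Z\le1+Y$.

PROOF. Let $r_s=\sum_te(s,t)\le\rho_s$. Independently give each index $s$ one instruction: stop, step to $s+1$, or jump to $t$. The probabilities are $q_s$, $p_s$ and $e(s,t)$, each divided by $1+r_s$. Follow the instructions from $0$ until the route stops, repeats an index or leaves the interval. Let $a^*\le h$ be the largest index visited.

After (3) is multiplied out, its terms correspond to the routes that stop. These are disjoint events. Each term is the probability of its route times $\prod(1+r_s)$ over the indices visited. Hence

$$Z\le E\prod_{s\le a^*}(1+r_s)=1+\sum_aP(a^*\ge a)\,r_a\prod_{s<a}(1+r_s).$$

If $a^*\ge a$, every stop instruction below $a$ is passed over by a jump starting below $a$. The number of these stops is then at most the total length of the jumps assigned to indices below $a$. By the exponential Markov inequality,

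$$P(a^*\ge a)\le\prod_{s<a}\frac{p_s+q_se^{-\kappa}+\rho_s}{1+r_s}.$$

Finally, $p_s+q_se^{-\kappa}+\rho_s\le(1-\kappa q_s/2)(1+\rho_s)^2$. ∎

LEMMA 4. *Let the data be random, and let $(\mathscr F_s)_{s\ge-1}$ be a filtration for which $p_s$ is $\mathscr F_s$-measurable and $e(s,t)$ is $\mathscr F_{s\vee t}$-measurable. Suppose that, for some $\delta>0$ and integer $b\ge1$, and for all indices in range,*

$$E\{\hat e(s,t)\mid\mathscr F_{(s\wedge t)-1}\}\le\delta e^{-\kappa|t-s|},\qquad E\{p_s\cdots p_{s+b-1}\mid\mathscr F_{s-1}\}\le\tfrac12.\tag4$$

*Then $E(Y\wedge1)\lesssim\delta b$.*

PROOF. Extend $p$ and $e$ by zero beyond $h$, which preserves (4). We may assume that $\delta b$ is below any prescribed constant multiple of a fixed power of $\kappa$. Put $\eta=\kappa/4$.

On a block of $b$ consecutive indices, $\sum q_s\ge1-\prod p_s$. The conditional mean of $\exp(-\eta\sum q_s)$, given the past of the block, is therefore at most $1-\eta/4$.

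Partition the indices into such blocks. At least $a/b-|t-s|-2$ blocks lie in $[0,a)$ and miss the interval with endpoints $s$ and $t$. Successive conditioning on these blocks and that interval gives

$$E\{\hat e(s,t)e^{-\eta Q_a}\}\le C\delta e^{-\kappa|t-s|/2}e^{-\eta a/(4b)}.$$

Summing over $t$, we obtain, for all $s$ and $a$,

$$E\{\rho_se^{-\eta Q_a}\}\lesssim\delta e^{-\eta a/(4b)}.\tag5$$

Let $G$ be the event that $R_a\le1+\eta Q_a/2$ for every $a$. On $G$ we have $Y\le e^2\sum\rho_ae^{-\eta Q_a}$, whose mean is $\lesssim\delta b$ by (5). It remains to bound $P(G^c)$.

Failure at some $a\le b$ requires $R_b>1$, which has probability $\lesssim\delta b$. Put $a_j=2^jb$ for $j\ge0$. Failure at some $a\in(a_j,2a_j]$ requires

$$\{R_{2a_j}>1,\ Q_{a_j}\le2^j/8\}\qquad\text{or}\qquad\{R_{2a_j}>\eta2^j/16\}.$$

By (5), the first event has probability at most

$$e^{\eta2^j/8}\sum_{s<2a_j}E\{\rho_se^{-\eta Q_{a_j}}\}\lesssim\delta b\,2^je^{-\eta2^j/8}.$$

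For the second, let $\xi_{s,m}=\log(1+\hat e(s,s+m))$, taken as zero for indices out of range. Then $R_a\le\sum_{m\ne0}\sum_{s<a}\xi_{s,m}$. Both $\xi_{s,m}$ and $\xi_{s,m}^2$ are at most $\hat e(s,s+m)$. Center each $\xi_{s,m}$ at its conditional mean, with the conditioning used in (4). For fixed $m$, two centered terms are orthogonal when their indices $s$ differ by more than $|m|$. Thus $R_a\le C\kappa^{-1}\delta a+M_a$, where

$$(EM_a^2)^{1/2}\le\sum_{m\ne0}\{(2|m|+1)a\delta e^{-\kappa|m|}\}^{1/2}\lesssim(a\delta)^{1/2}.$$

Since $\delta b$ is small, the second event implies $M_{2a_j}>\eta2^j/32$. Its probability is therefore $\lesssim\delta b\,2^{-j}$. Summing over $j$ completes the proof. ∎

**4. Arbitrary factors with a spectral gap.**

THEOREM 1. *There are absolute constants $C,c$ such that any probability measures $F_1,\dots,F_N$ with $\gamma>0$ satisfy*

$$(\alpha-2/N)/10\le S\le(C\gamma^{-c}\alpha\ell)^{1/2}.$$

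*If also $\alpha\ge N^{-1/4}$, then*

$$\vee_{i,j}H^2(\mu_i,\mu_j)\le C\gamma^{-c}\alpha\ell.\tag6$$

PROOF. The lower bound follows from Lemma 2. For the upper bound, Lemma 5 disposes of $\alpha<N^{-1/4}$ by a finite orthogonal expansion of Hoeffding (1948) type. For larger $\alpha$ we build a measure close to both $\mu_i$ and $\mu_j$ from a random path joining $i$ to $j$. Lemma 6 reduces the comparison to a conditional likelihood ratio, and Lemma 7 bounds that ratio by two sums of the form (3). Lemma 4 then applies to each.

LEMMA 5. *If $\alpha<N^{-1/4}$, then $S\lesssim\alpha^{1/2}$.*

PROOF. Put

$$\bar F=\lambda/N,\qquad G=\sum_{t\ge0}(A^t-J),\qquad g_a=\sum_mG(a,m)w_m,\qquad g_{al}=g_a-F_l(g_a).$$

Since $G(I-A)=I-J$,

$$F_a-\bar F=\sum_lg_{al}F_l,\qquad\sum_lF_l(g_{al}^2)=(GA)(a,a)\le\alpha/\gamma,\tag7$$

where $gF$ denotes the measure with $F$-density $g$. By (1), $|g_a|\le w_a+2\alpha/\gamma$ and $\sum_m|G(a,m)|\lesssim\log N$. Therefore

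$$F_l(|g_{al}|)\le6\alpha/\gamma,\qquad\sum_lF_l(|g_{al}|)\lesssim\log N.\tag8$$

Fix $i\ne j$ and $a_0\in\{i,j\}$, and let $P=\times_{k\ne i,j}F_k$. For a tuple $\mathbf a=(a_1,\dots,a_r)$ of distinct indices outside $\{i,j\}$, let $T_{\mathbf a}$ have $P$-density $\prod_{s=1}^rg_{a_{s-1}a_s}(x_{a_s})$. Summing over such tuples, put

$$W_r=\sum T_{\mathbf a},\qquad V_r=\sum(F_{a_r}-\bar F)\times T_{\mathbf a}.$$

It suffices to bound $|V_0^*|$, because $\mu_j-\mu_i$ is the difference of the two versions of $V_0^*$.

Substitute (7) in $V_r$. If $l$ is not among $i,j,a_1,\dots,a_r$, an interchange of two coordinates turns $(g_{a_rl}F_l)\times T_{\mathbf a}$ into $F_l\times T_{\mathbf a,l}$. The remaining values of $l$ are controlled by (8). Thus, for $r\le4$,

$$|V_r^*-(\bar F\times W_{r+1})^*-V_{r+1}^*|\lesssim\alpha(\log N)^r.$$

Densities belonging to different sets $\{a_1,\dots,a_r\}$ are orthogonal in $L_2(P)$, and each set has $r!$ orderings. Hence (7) gives $|W_r|^2\le r!(\alpha/\gamma)^r$. Grouping the tuples by their last entry gives, in the same way, $|V_5|^2\le4N\cdot5!\,(\alpha/\gamma)^5$. Since $N<\alpha^{-4}$, all of these contributions to $|V_0^*|$ are $\lesssim\alpha^{1/2}$. ∎

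Since $\ell\ge1$, it remains to prove (6). Assume $\alpha\ge N^{-1/4}$ and put

$$\kappa=\gamma/100,\qquad h=100v,\qquad n=4h.$$

We may assume $\alpha\le\gamma^{48}/C_0$ for a large absolute $C_0$, since otherwise (6) is trivial. As $N\ge1/\alpha$, it follows that $N$ is large and

$$n^3\le N^{1/8},\qquad e^{\kappa v}\le N^{3/100},\qquad e^{-\kappa h}\le N^{-2}.\tag9$$

A *walk* $\omega=(k_1,y_1,k_2,\dots,y_{n-1},k_n)$ is generated as follows. Given $k_s$, draw $y_s$ from $F_{k_s}$; then take $k_{s+1}=l$ with probability $w_l(y_s)$. The vertices form a Markov chain with matrix $A$. Given $k_1$, the law of the walk is

$$\prod_sw_{k_s}(y_s)w_{k_{s+1}}(y_s)\lambda(dy_s),$$

so the walk with uniform $k_1$ is stationary and reversible.

An *erasure rule* selects, from each vertex sequence with $k_1\ne k_n$, a subsequence of its steps that forms a self-avoiding path from $k_1$ to $k_n$. These steps are called *kept*. Loop erasure is one such rule. Any rule, read backwards, is a rule for reversed sequences.

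Fix a rule and $i\ne j$, and condition the walk on $k_1=i$, $k_n=j$. For each kept step $s$, set $X_{k_s}=y_s$. For each $k$ off the kept path, draw $X_k$ independently from $F_k$. Let $\nu_{ij}$ be the law of $X=(X_k)_{k\ne j}$.

Given the vertices, the $y_s$ are independent, with $F_{k_s}$-densities $w_{k_{s+1}}/A_{k_sk_{s+1}}$. Hence $\nu_{ij}$ has the following density with respect to $\times_{k\ne j}F_k$:

$$L(x)=\frac1{A^{n-1}(i,j)}\sum_{k'}\ \prod_{t\text{ kept}}w_{k'_{t+1}}(x_{k'_t})\prod_{t\text{ not kept}}A(k'_t,k'_{t+1}).\tag{10}$$

Here $k'$ ranges over vertex sequences of length $n$ from $i$ to $j$. Put $\Lambda=E\{L(X)\mid\omega\}$.

LEMMA 6. $H^2(\nu_{ij}^*,\mu_j)\le2E\{(\Lambda-1)^+\wedge1\}$.

PROOF. Before symmetrization the Hellinger affinity is $EL(X)^{-1/2}$. By Jensen's inequality this is at least $E\Lambda^{-1/2}$. Now use $1-x^{-1/2}\le(x-1)^+\wedge1$. ∎

To bound $\Lambda$, introduce the probability row vectors $B_0=\delta_{k_1}$ and $B_s=(w_l(y_s))_l$ for $1\le s<n$. For $0\le s<n$, $1\le t\le n$ and $t\ne s$, put

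$$p_s=1-q_s=B_s(k_{s+1}),\qquad K(s,t)=\sum_{u=0}^ve^{\kappa u}(B_sA^u)(k_t).$$

Let $e(s,t)=K(s,t)-p_s[t=s+1]$ when $|t-s|\le v$. Let $e(s,t)=0$ when $|t-s|>v$ or $t=0$. With $\hat e$ as in Section 3, define

$$\Phi=\sum_{|t-s|>v}K(s,t),\qquad\Pi=\prod_{s=0}^{n-1}\Big(1+e^\kappa p_s+\sum_t\hat e(s,t)\Big).$$

Let $Z$ be the sum (3) for these $p$ and $e$, restricted to $\{0,\dots,h\}$. Let $Z'$ be the sum (3) for the data

$$p'\equiv0,\qquad e'(s,t)=K(n-t,n-s)\quad\text{if }t\ge1\text{ and }|t-s|\le v,$$

with $e'(s,t)=0$ otherwise. Thus $Z$ concerns the beginning of $\omega$, and $Z'$ concerns its end.

LEMMA 7. *If $\Phi\le N^{-1/2}$ and $\Pi\le N^{1/8}$, then*

$$\Lambda\le(1+CN^{-1/2})ZZ'+CN^{-1/4}.$$

PROOF. The kept steps of a sequence $k'$ in (10) leave distinct vertices. Call such a step *marked* if its initial vertex is $k_s$ for a kept step $s$ of $\omega$. On taking the conditional mean of (10), a marked step has weight $B_s(\cdot)$, and every other step has its $A$-weight.

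List the times $s$ corresponding to the marked steps, in the order used by $k'$, as $s_1,\dots,s_m$. Add $s_0=0$ and $s_{m+1}=n$. These indices are distinct. Let $u_0,\dots,u_m$ count the unmarked steps before, between and after the marked ones, so that

$$\sum_{a=0}^m(u_a+1)=n.\tag{11}$$

Call the triples $(s_a,s_{a+1},u_a)$ *links*, and their sequence a *chain*. Give a link $(s,t,u)$ the weight $(B_sA^u)(k_t)$. The total weight of the sequences $k'$ with a given chain is at most the product of its link weights.

One improvement is needed. Suppose a marked step from $k_s$ lands on $k_{s+1}$. That vertex then lies on both kept paths, so it is either the end of both or the initial vertex of the next marked step. Consequently, in a link $(s,t,u)$ with $k_t\ne k_{s+1}$, we may delete the entry $k_{s+1}$ from $B_s$, leaving mass $q_s$. This also holds for $s=0$, because the first marked step always leaves $k_1$.

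Call a link *long* if $u>v$. Otherwise call it *near* if $|t-s|\le v$, and *far* if not. A chain is determined by its set of links, and has at most one link out of each index. The sum over all possible sets of near links is therefore at most $\Pi$, even after each near weight is multiplied by $e^{\kappa(u+|t-s|)}$. The far links have total weight at most $\Phi$, even after multiplication by $e^{\kappa u}$. By (2) and (9), the long links have total weight $\Psi\le2n^3/N\le2N^{-7/8}$.

Three kinds of chain are negligible.

(i) By (11), chains with no long link contribute at most $e^{-\kappa n}\Pi\exp(e^\kappa\Phi)$.

(ii) Chains with a long link and another link that is long or far contribute at most $\Pi\Psi(e^{\Psi+\Phi}-1)$.

(iii) Every other chain consists of two runs of near links separated by one long link. Those in which the first run leaves $[0,h]$, or the second leaves $[n-h,n]$, contribute at most $\Psi e^{-\kappa h}\Pi$.

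Each of these bounds is at most $CN^{-5/4}$.

In a remaining chain, the long link goes from some $s\le h$ to some $t\ge3h$, and (11) determines its $u$ from the other links. If $k_t\ne k_{s+1}$, its improved weight is at most $q_s(1+1/N)/N$. If $k_t=k_{s+1}$, then $p_s\le K(s,t)\le N^{-1/2}$. In both cases its weight is at most $q_s(1+CN^{-1/2})/N$.

The first runs, with the factor $q_s$, sum to at most $Z$. The second runs, read backwards, sum to at most $Z'$. Division by $A^{n-1}(i,j)\ge(1-1/N)/N$ proves the lemma. ∎

COMPLETION OF PROOF OF THEOREM 1. We first compute conditional means of $(B_sA^u)(k_t)$.

Suppose that $\omega$ is a walk, with any initial law, and let $\mathscr F_s=\sigma(k_1,y_1,\dots,y_s,k_{s+1})$, with $\mathscr F_{-1}$ trivial. For $t>s$, conditioning on the history through $B_s$ gives the mean $B_sA^{t-s-1+u}B_s^{\mathsf T}$. For $t<s$, conditioning on $\mathscr F_{t-1}$ gives $A^{s-t+1+u}(k_t,k_t)$.

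Suppose instead that the reversal of $\omega$ is a walk. Let $\mathscr F'_r$ be generated by the part of $\omega$ from $k_{n-r}$ onward, with $\mathscr F'_{-1}$ trivial. For $t>s\ge1$, conditioning on the part from $k_t$ onward gives $A^{t-s+u}(k_t,k_t)$. For $s=0$, the exponent is $t-1+u$. For $t<s$, conditioning on the part from $y_s$ onward gives $B_sA^{s-t+u}B_s^{\mathsf T}$.

Every exponent is at least $|t-s|+u-1$. It vanishes only for the terms $p_s$ in the first case and $p_0$ in the second. By (1), all other terms have conditional mean at most

$$1/N+\alpha e^{-\gamma(|t-s|+u-2)}.\tag{12}$$

By (9), $e^{4\kappa v}/N\le\alpha$. So for $|t-s|\le v$ and $u\le v$, multiplying (12) by $e^{\kappa(|t-s|+u)}$ gives at most $9\alpha e^{-\kappa(|t-s|+u)}$. The first condition of (4) therefore holds with $\delta=C\alpha/\kappa$, for $e$ and $\mathscr F$ in the first case and for $e'$ and $\mathscr F'$ in the second.

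In the first case we also have, for $s\ge1$,

$$E\{p_s\cdots p_{s+r-1}\mid\mathscr F_{s-1}\}=(D^r1)(k_s)\le\ell/r,$$

because $D^r1$ decreases in $r$. Allowing for $p_0=1$, the second condition of (4) holds with $b=\lceil2\ell\rceil+1$. For $p'$ it holds with $b=1$. Lemmas 3 and 4 now give, in the respective cases,

$$E\{(Z-1)^+\wedge1\}\lesssim\alpha\ell,\qquad E\{(Z'-1)^+\wedge1\}\lesssim\alpha.\tag{13}$$

Fix $i$. Let $\omega$ be the stationary walk conditioned either on $k_1=i$ or on $k_n=i$. Under each of these laws, one bound in (13) applies directly. The other concerns a part of $\omega$ more than $v$ steps from the fixed end. By (2), the law of that part is at most twice its stationary law. Hence both bounds hold under both laws.

We next verify the hypotheses of Lemma 7 under both laws. By (9) and (12), $E\Phi\le Cn^3e^{\kappa v}/N\le CN^{-3/4}$. Thus $P(\Phi>N^{-1/2})\le C\alpha$.

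Also $E\sum_{s,t}\hat e(s,t)\lesssim\alpha\log N$, so this sum exceeds $(\log N)/16$ with probability $\lesssim\alpha$.

To control the $p_s$, read the stationary walk backwards. Each $p_s$ with $s\ge1$ then has conditional mean $A_{k_{s+1}k_{s+1}}\le\alpha$. Hence

$$E\exp\Big(120\sum_{s\ge1}p_s\Big)\le\exp(n\alpha e^{120})\le N.$$

Fixing an endpoint multiplies probabilities by at most $N$. Under both laws, therefore, $P\{\sum_{s\ge1}p_s>(\log N)/40\}\le1/N$. Together these estimates give $P(\Pi>N^{1/8})\lesssim\alpha$.

Lemma 7 and (13) now show that, under both laws and for any erasure rule,

$$E\{(\Lambda-1)^+\wedge1;\ k_1\ne k_n\}\lesssim\alpha\ell.\tag{14}$$

Use loop erasure to define $\nu_{ij}$, and the reversed rule to define $\nu_{ji}$. The two constructions use the same kept points $y_s$ and the same factors off the kept path. They differ only in the assignment of points to coordinates, so $\nu_{ij}^*=\nu_{ji}^*$. Lemma 6, (14) and the triangle inequality give

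$$\sum_jA^{n-1}(i,j)H^2(\mu_i,\mu_j)\lesssim\alpha\ell.$$

Since $A^{n-1}(i,j)\ge1/(2N)$, we conclude that

$$H^2(\mu_i,\mu_j)\le\frac2N\sum_k\{H^2(\mu_i,\mu_k)+H^2(\mu_j,\mu_k)\}\lesssim\alpha\ell.\qquad∎$$

REMARK. When $\gamma^{-1}$ and $\ell$ are bounded, $N$ is large and $\alpha\ge N^{-1/4}$, Lemma 2 and (6) show that the largest squared Hellinger distance has exact order $\alpha$. In total variation, both orders in (T 1) occur. The Example of Hannan and Huang (1972a) has $S$ of order $\alpha^{1/2}$. The factors $F_k=(1-\varepsilon)\delta_0+\varepsilon\delta_k$ have $S\le\varepsilon\le\alpha$.

**5. Non-orthogonal, dominated and unrestricted factors.** The next two theorems follow from Theorem 1. The last shows that $\ell$ cannot be removed from it.

THEOREM 2. *For absolute constants $C,c$ the following hold.*

(a) *If the factors are pairwise non-orthogonal, then $S^2\le C\theta^{-c}\alpha\le C(1-d)^{-c}\alpha$.*

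(b) *If $\gamma>0$ and $F_k\le\sum_{l\ne k}F_l$ for every $k$, then $S^2\le C\gamma^{-c}\alpha$. In particular, if every factor occurs at least $r\ge2$ times, then $S^2\le C\gamma^{-c}/r$.*

(c) *If $\gamma>0$, then $S^2\le C\gamma^{-c}\alpha\log N/\log(1/\alpha)$.*

PROOF. Positivity of $\gamma$ implies $\alpha<1$. The bounds are trivial for $\alpha>\frac12$, and otherwise follow from Theorem 1 and Lemma 1. If each factor occurs at least $r$ times, then $w_k\le1/r$ and so $\alpha\le1/r$. ∎

By convexity, $NA_{kk}\le1+\vee_l\chi^2(F_k\|F_l)$. With (a), this gives the bound stated in Section 1.

For an instance of (b), take an $r$-regular graph, $r\ge2$, whose transition matrix has all nontrivial eigenvalues at most $\sigma<1$ in modulus. Let $F_k$ be uniform on the neighbors of vertex $k$. Then $A$ is the square of the transition matrix, and

$$S^2\le C(1-\sigma^2)^{-c}/r.$$

This holds however large the graph is, although almost all pairs of factors are then orthogonal and the chains joining them are arbitrarily long.

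For a class $\mathscr P$ of probability measures, let $S_N(\mathscr P)$ be the supremum of $S$ over $F_1,\dots,F_N\in\mathscr P$.

THEOREM 3. *$S_N(\mathscr P)\to0$ if and only if for every $\varepsilon>0$ there is an $\eta>0$ such that*

$$P(E)\le\eta\ \Longrightarrow\ Q(E)\le\varepsilon\qquad\text{for all }P,Q\in\mathscr P\text{ and all measurable }E.\tag{15}$$

PROOF. Take one factor $Q$ and $N-1$ factors $P$, and consider the event that some coordinate lies in $E$. This gives $Q(E)\le(N-1)P(E)+S_N(\mathscr P)$, which proves necessity.

Assume (15). Apply it with $\varepsilon=\frac12$ to the set where $dP\le dQ$. This bounds $1-\|P-Q\|$, and hence $\theta$, away from zero.

Now take any pair $\varepsilon,\eta$ in (15), and fix $k$. The set $E_l=\{w_l\le\eta w_k\}$ has $F_l(E_l)\le\eta$, so $F_k(E_l)\le\varepsilon$. Outside a set of $F_k$-measure at most $2\varepsilon$, at least $N/2$ indices $l$ therefore have $w_l>\eta w_k$. There $w_k\le2/(N\eta)$. Thus $\alpha\le2\varepsilon+2/(N\eta)$, and Theorem 2(a) applies. ∎

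THEOREM 4. *Let $1/\varepsilon\ge4$ and $T\ge2$ be integers. There are $N$ distinct probability measures on a finite set, with*

$$\varepsilon^{-2T}\le N\le2\varepsilon^{-2T},\qquad\varepsilon\le\alpha\le2\varepsilon,\qquad\gamma\ge\tfrac18,$$

*such that, for some $i$ and $j$, both $\|\mu_i-\mu_j\|$ and $H^2(\mu_i,\mu_j)$ are at least*

$$1-(1-\varepsilon)^{T-1}\ \ge\ 1-\exp\Big\{-\frac{\alpha\log N}{20\log(1/\alpha)}\Big\}.\tag{16}$$

PROOF. Index the factors by the vertices of a rooted tree of depth $T$ in which every internal vertex has $b=\varepsilon^{-2}$ children. The sample space has a point $x_k$ for each vertex and one further point $\partial$. Each $F_k$ puts mass $\varepsilon$ on $x_k$. If $k$ is internal, the remaining mass is divided equally among the points of its children. If $k$ is a leaf, the remaining mass is at $\partial$.

Away from $x_k$ we have $w_k\le\varepsilon$, so $A_{kk}\le2\varepsilon$. The root alone charges its own point, so $\alpha\ge\varepsilon$.

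To bound the gap, note that $A_{kl}\ge1/(2b)$ for a parent and child, and $A_{kl}\ge b^{-T}/2$ for two leaves. Let $f$ be a function on the vertices, shifted to have mean zero on the leaves. Put

$$U^2=\sum_{\text{leaves}}f_k^2,\qquad V^2=b^{-1}\sum_{\text{edges}}(f_k-f_l)^2.$$

Then $\langle f,(I-A)f\rangle\ge(U^2+V^2)/2$. Comparing each internal value with the average over its children gives $\|f\|_2\le U+V+b^{-1/2}\|f\|_2$. Hence $\|f\|_2^2\le\frac{64}9\langle f,(I-A)f\rangle$, and $\gamma\ge\frac18$.

Let $E$ be the following symmetric event. There is a descending path $l_1,\dots,l_t$, starting at a child of the root, such that every $x_{l_s}$ occurs in the sample and $x_{l_t}$ occurs twice.

Only a vertex and its parent can produce that vertex's point. On $E$, the parent of $l_t$ must therefore have produced $x_{l_t}$. If $t>1$, it did not produce $x_{l_{t-1}}$, so its own parent did. Continuing upward, we find that the root produced $x_{l_1}$. Thus $\mu_i(E)=0$ when $i$ is the root.

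Now omit a leaf $j$ instead. With probability $1-\varepsilon$ the root produces the point of a child $l_1$. If $l_1$ produces its own point, $E$ occurs. Otherwise it produces the point of a child $l_2$, and we continue. There are $T-1$ such trials at internal vertices, each with success probability $\varepsilon$.

With the remaining probability $\varepsilon$, the root produces its own point, which is also impossible under $\mu_i$. The union of this event with $E$ is therefore $\mu_i$-null and has $\mu_j$-probability at least $1-(1-\varepsilon)^{T-1}$. This bounds both distances from below. Finally,

$$\alpha\log N/\log(1/\alpha)\le4\varepsilon(2T+1)\le20\varepsilon(T-1),$$

which gives (16). ∎

REMARK 1. For $\gamma$ bounded below, Theorem 2(c) gives stability when $\alpha=o(\log\log N/\log N)$. Taking $T=1/\varepsilon$ in Theorem 4 gives $\alpha$ of exactly that order, with $S$ bounded away from zero. The threshold is thus best possible as a condition on $\alpha$ and $N$. It is not necessary for each individual family, as Theorem 2(a) and (b) show.

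By Lemma 1, the right side of (16) is at least $1-e^{-\alpha\ell/80}$. Since $\alpha\ge N^{-1/4}$ in the example, the factor $\alpha\ell$ in (6) is also sharp.

REMARK 2. By (7), every bounded measurable $g$ satisfies

$$\{F_i(g)-F_j(g)\}^2\le(4\alpha/\gamma)\sum_k\operatorname{Var}_{F_k}(g).$$

Take $T=\varepsilon^{-2}$ in Theorem 4 and let $\varepsilon\to0$. Exchanging a factor then shifts every linear statistic by a vanishing fraction of its full-sample standard deviation, while $S\to1$. Listing every factor twice leaves $\gamma$ unchanged and halves $\alpha$. By Theorem 2(b), the doubled family has $S\le C\varepsilon^{1/2}$ for every $T$.
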